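# The Price of Not Knowing the State in Common Randomness Generation from Finite Compound Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-way common randomness (CR) generation from finite compound sources in which only the receiver's observation depends on the state. Ezzine, Wiese, Deppe and Boche gave a lower and an upper bound on the capacity. We determine, up to universal constant factors, how far apart these bounds can be. We also determine how fast the gap closes when the sender learns in advance which of $N$ optimally chosen classes contains the state. Capacities $C$ are compared through their efficiency $1-R/C$, where $R$ is the communication rate, assumed positive and below the sender's source entropy. For sender alphabets of size $q$, the worst-case loss in efficiency is a factor of order
$$1+\frac qN+\sqrt{\frac{q\ln q}{b\,\ln\!\big(e+\frac{q}{b\ln q}\big)}},\qquad b=\ln\Big(e+\frac N{\sqrt q}\Big).$$
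Thus the efficiencies of the two bounds differ by a factor $\Theta(q)$ in the worst case. Guaranteeing a constant factor takes $\Theta(q\log q)$ bits of state information.

## I. Introduction

In CR generation, two terminals use correlated observations and limited communication to agree on a random variable of large entropy. This variable can then be used in identification codes or in codes that resist jamming. Ahlswede and Csiszár [1] found the one-way capacity for a known source.

Ezzine, Wiese, Deppe and Boche [2] let the receiver's observation depend on an unknown state. Their lower bound uses one test channel for all states. Their upper bound allows one for each state, and is achievable by a sender who knows the state. They give two conditions under which the bounds agree.

The lower bound cannot be improved. It matches the several-receiver formula of [1, Theorem 4.2], as quoted in [3, (4)–(5)], and we recall the short converse below. The gap between the bounds is therefore an operational loss, and the remaining question is its size. To interpolate between the bounds, we describe partial state knowledge by a partition of the state set, as is done for compound channels in [4].

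The question is related to the information bottleneck. A compound bottleneck is analyzed in [5], and rate-limited multitask representations in [6]. The closest formulation is [7], which judges a library of encoders by the additive loss on its worst task. Multiplicative guarantees for quantizers with few levels and a known joint distribution appear in [8]. We know of no earlier determination of the worst-case ratio studied here.

Our main contribution is a pair of matching bounds on this ratio, for every alphabet size $q$ and every number $N$ of classes. The upper bound holds for every marginal distribution, every finite state set and every finite receiver alphabet. The value of state information changes abruptly. Each of the first $\frac12\log_2q$ bits halves the order of the loss. Beyond that point, the loss decays only about as the inverse square root of the number of additional bits.

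*Outline:* Section II gives the model and the results. Sections III and IV prove the lower and the upper bound. Sections V and VI derive two corollaries, and Section VII concludes. The Appendix proves a lemma used in both bounds.

*Notation:* Logarithms are natural. We write $a\lesssim a'$ if $a$ is at most a universal constant times $a'$, and $a\asymp a'$ if this holds in both directions. Binary entropy and binary divergence are denoted by $h_2$ and $d(\cdot\|\cdot)$.

A *test channel* is a finite random variable $U$ with $U-X-Y$ a Markov chain. Its *cost* is $I(U;X)$ and its *gain* is $I(U;Y)$. *Thinning by $\lambda$* means erasing $U$ independently with probability $1-\lambda$, which multiplies cost and gain by $\lambda$. Time sharing averages both.

## II. System Model, Definitions and Main Result

### A. System Model

Let $\mathcal X,\mathcal Y,\mathcal S$ be finite. In state $s\in\mathcal S$, the source emits $n$ i.i.d. copies of $(X,Y_s)$. The law $P$ of $X$ does not depend on $s$, and we may assume it has full support.

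Terminal $A$ computes $K=\Phi(X^n)\in\mathcal K$ and sends a message $f(X^n)$ taking at most $e^{nR}$ values. Terminal $B$ computes $\hat K_s=\Psi(Y_s^n,f(X^n))$.

### B. Capacity and Efficiency

**Definition 1** ([2]). A rate $H$ is *achievable* if there is a constant $c_0$ such that, for all $\alpha,\delta>0$ and all large $n$, some protocol satisfies
$$\max_s\Pr[K\ne\hat K_s]\le\alpha,\qquad |\mathcal K|\le e^{c_0n},\qquad H(K)>n(H-\delta).$$
The capacity $C(R;\mathcal S)$ is the largest achievable rate.

Theorem 1 of [2] states that $\underline C(R)\le C(R;\mathcal S)\le\overline C(R)$ for $R>0$, where
$$\underline C(R)=\max\{I(U;X): I(U;X)-I(U;Y_s)\le R\ \text{ for all } s\},$$
$$\overline C(R)=\min_s\,\max\{I(U;X): I(U;X)-I(U;Y_s)\le R\}.$$

**Lemma 1** (essentially [1]). *For $R>0$, $C(R;\mathcal S)=\underline C(R)$.*

*Proof.* Let $J$ be an independent uniform index and put $U=(K,X^{J-1},J)$. Then $H(K)=nI(U;X_J)$. The chain $Y_s^{j-1}-X^{j-1}-(K,Y_{s,j})$ gives $I(K;Y_s^n)\le nI(U;Y_{s,J})$. By Fano's inequality, for every $s$,
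$$I(U;X_J)-I(U;Y_{s,J})\le \tfrac1nH(K|Y_s^n)\le R+\alpha c_0+\tfrac1n .$$
The function $\underline C$ is concave, hence continuous for $R>0$, and the converse follows. ∎

**Definition 2.** The capacity with $N$ state classes is
$$C_N(R)=\max\,\min_i C(R;\mathcal S_i),$$
where the maximum is over partitions of $\mathcal S$ into at most $N$ nonempty classes $\mathcal S_i$.

It is enough for $A$ to know the class, since forwarding it has vanishing rate. We have $C_1=\underline C$, and $C_N=\overline C$ for $N\ge|\mathcal S|$.

For $0<R<H(X)$, the rate $R$ is achievable without using $Y_s$ at all. The *efficiencies*
$$\eta_N=1-\frac R{C_N(R)},\qquad \overline\eta=1-\frac R{\overline C(R)}$$
are the fractions of the generated randomness that need not be communicated.

**Definition 3.** The *price* $\kappa(q,N)$ is the least $\kappa$ such that $\overline\eta\le\kappa\,\eta_N$ for every source as above with $|\mathcal X|\le q$ and every $R\in(0,H(X))$.

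### C. Main Result

For integers $q\ge2$ and $N\ge1$, put
$$L=\ln q,\qquad b=\ln\Big(e+\frac N{\sqrt q}\Big),\qquad \ell=\ln\Big(e+\frac q{bL}\Big),\qquad r=\sqrt{\frac{qL}{b\ell}} .$$

**Theorem 1.** *For all $q\ge 2$ and $N\ge1$,*
$$\kappa(q,N)\asymp1+\frac qN+r .$$
*The lower bound already holds for sources in which $X$ is uniform and each $Y_s$ is a function of $X$.*

**Corollary 1.** *For every source as above and $0<R<H(X)$,*
$$\frac1{\underline C(R)}\le\Big(1-\frac1\kappa\Big)\frac1R+\frac1\kappa\cdot\frac1{\overline C(R)}$$
*with $\kappa=O(|\mathcal X|)$. For $|\mathcal X|\ge4$, no $\kappa<|\mathcal X|/10$ works for all sources, even with binary $\mathcal Y$.*

**Remark 1.** The plain ratio $\overline C/\underline C$ has no bound in terms of the alphabet size. For the source of Section III-B with $q=10$, we have $\underline C(R)\le2R$ and $\overline C(R)\ge h_2(1/10)$ for all $R>0$. This is why we compare efficiencies.

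**Corollary 2.** *The price has the following orders.*

| Range | Order of $\kappa(q,N)$ |
|---|---|
| $N\le\sqrt q$ | $q/N$ |
| $q^{0.51}\le N\le\exp(q^{0.99})$ | $\sqrt{q/\ln N}$ |
| $q/\ln q\le\ln N\le q\ln q$ | $\sqrt{q\ln q/\ln N}$ |

*As $q\to\infty$, the price stays bounded if and only if $\ln N=\Omega(q\ln q)$.*

We record some relations between the parameters. If $b\le L$, then $\ell\ge\ln(e+q/L^2)\gtrsim L$. Hence, in all cases,
$$\ell\lesssim L\lesssim b\ell,\qquad r\lesssim\sqrt q,\qquad N\le\sqrt q\,e^b. \tag{1}$$
If $N\ge\sqrt q$, then also $\sqrt q\,e^b\lesssim N$. If $b>q/L$, then $\ell\asymp1$.

If $b\le q/L$, put $y=q/(bL)\ge1$ and $\rho=(y\ell)^{-1/2}\le1$. Then $r=L\sqrt{y/\ell}$, and
$$\ln(e/\rho)\asymp\ell,\qquad \rho\ell=L/r,\qquad \rho q=rb\gtrsim\sqrt q,\qquad r\gtrsim L. \tag{2}$$

## III. Proof of the Lower Bound in Theorem 1

The one-state source $Y=X$ gives $\kappa\ge1$. We may therefore assume that $q$ exceeds a universal constant. We prove $\kappa\gtrsim q/N$ for all $N$, and $\kappa\gtrsim r$ for $N\ge\sqrt q$. By (1), this suffices.

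### A. A Sufficient Condition

Let $X$ be uniform on $q$ letters, and let each $Y_s$ be a function of $X$. Suppose that $0<h\le L/2$ and $H(Y_s)\ge h$ for all $s$. Suppose also that, for any $N$ test channels of cost at most $h$, there is a state in which all of them have gain at most $\delta$. We claim that
$$\kappa(q,N)\ge h/(2\delta). \tag{3}$$

Take $R=h$. The test channel consisting of $Y_s$ and a suitably thinned copy of $X$ shows that $\overline C(R)\ge2h$. So $\overline\eta\ge1/2$.

By Lemma 1, each class of an optimal partition has a test channel of cost at least $C_N(R)\ge h$ whose ratio of gain to cost is at least $\eta_N$ throughout the class. Thinning these channels to cost $h$ gives $h\eta_N\le\delta$. This proves (3).

### B. Single Letters

Let $\mathcal S=\mathcal X$, $Y_s=\mathbf 1\{X=s\}$ and $h=h_2(1/q)$. For $q\ge4$ we have $h\le L/2$.

Put $\varphi(t)=t\ln t-t+1$, so that $\varphi(t)\le(t-1)^2$. Then
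$$d(a\|p)=p\,\varphi\Big(\frac ap\Big)+(1-p)\,\varphi\Big(\frac{1-a}{1-p}\Big).$$
With Pinsker's inequality, every distribution $Q$ on $\mathcal X$ therefore satisfies
$$\sum_s d(Q(s)\|1/q)\le D(Q\|P)+2\sum_s(Q(s)-1/q)^2\le5D(Q\|P).$$
Averaging over the posteriors of $U$ gives $\sum_sI(U;Y_s)\le5I(U;X)$.

So for $N$ test channels of cost at most $h$, some state has total gain at most $5Nh/q$. By (3),
$$\kappa(q,N)\ge\frac q{10N}\qquad(q\ge4). \tag{4}$$

### C. Fractional Packings

The following definitions and Lemma 2 apply to an arbitrary marginal $P$. For $A\subseteq\mathcal X$, put
$$c(A)=P(A)\ln\frac e{P(A)},\qquad F(A)=P(A)\,D(P_{Y|X\in A}\|P_Y),$$
with $c(\emptyset)=F(\emptyset)=0$. Writing $V_y=P_{X|Y=y}$, we have
$$F(A)=\mathbb E\Big[P(A)\,\varphi\Big(\frac{V_Y(A)}{P(A)}\Big)\Big]. \tag{5}$$

Call $A$ *light* if $0<P(A)\le1/2$. A *fractional packing* assigns weights $w_A\ge0$ to the light sets, with $\sum_{A\ni x}w_A\le1$ for every $x$. Write $c(w)=\sum w_Ac(A)$ and $F(w)=\sum w_AF(A)$.

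**Lemma 2.** *For every test channel $U$ there is a fractional packing $w$, depending only on $P_{UX}$, such that $c(w)\le I(U;X)$ and $I(U;Y)\lesssim F(w)$ for every $Y$.*

The proof is in the Appendix. The strong functional representation lemma [9] also replaces a channel by deterministic maps. Its additive loss is too large here, because $h$ may tend to zero.

Now let $P$ be uniform and $c(w)\le h$. Call $A$ *small* if $|A|\le q^{3/4}$, and *large* otherwise. The definition of $c$ gives
$$\sum_Aw_AP(A)\le h,\qquad \sum_{A\text{ small}}w_AP(A)\le\frac{4h}L,\qquad \sum_{A\text{ large}}w_A\le hq^{1/4}. \tag{6}$$

Draw labels $\chi(x)$, $x\in\mathcal X$, independently from a law $\mu$ on $m$ symbols. Let $\mu_A$ be their empirical distribution on $A$, and put
$$T=\sum_{A\text{ large}}w_A|A|\,D(\mu_A\|\mu).$$

Finner's inequality [10] states that $\mathbb E\prod_AG_A^{w_A}\le\prod_A(\mathbb EG_A)^{w_A}$ whenever each $G_A\ge0$ depends only on the independent variables indexed by $A$, and $\sum_{A\ni x}w_A\le1$ for all $x$.

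A type $\nu$ occurs on $A$ with probability at most $e^{-|A|D(\nu\|\mu)}$. Hence $\mathbb Ee^{|A|D(\mu_A\|\mu)}\le(q+1)^m$, and (6) yields
$$\ln\mathbb Ee^T\le mhq^{1/4}\ln(q+1). \tag{7}$$

### D. Sparse Sets: $N\ge\sqrt q$ and $b\le q/L$

Put $t=\lfloor\rho q/8\rfloor$, $p=t/q$ and $h=h_2(p/2)$. By (2),
$$t\gtrsim\sqrt q,\qquad h\asymp p\ell\asymp\frac Lr,\qquad \frac{pqh}L\asymp b,\qquad \frac{b\ell}q\asymp\frac{h^2}L\asymp\frac hr. \tag{8}$$
The states are the sets $Z\subseteq\mathcal X$ with $t/2\le|Z|\le2t$, and $Y_Z=\mathbf 1\{X\in Z\}$.

Given $N$ test channels of cost at most $h$, let $w^1,\dots,w^N$ be their fractional packings. By (3) and (8), it suffices to find a state with $F(w^i)\lesssim b\ell/q$ for all $i$.

Put
$$z_A=\frac{|A\cap Z|}{|A|},\qquad \sigma_i(x)=\sum_{A\ni x,\ A\text{ small}}w_A^i\in[0,1],\qquad S_i=\sum_{x\in Z}\sigma_i(x).$$
For every state, $F(A)=P(A)\,d(z_A\|P(Z))\lesssim P(A)(\ell z_A+p)$. By (6) and (8), the small sets contribute
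$$O\big((\ell S_i+b)/q\big) \tag{9}$$
to $F(w^i)$.

Now include each letter in $Z$ independently with probability $p$. Let $T_i$ be the variable $T$ for $w^i$ and the labels $\mathbf 1_Z$. We have
$$\ln\mathbb Ee^{S_i}\le(e-1)p\sum_x\sigma_i(x)\lesssim pqh/L\lesssim b .$$
Since $h\gtrsim q^{-1/2}$, (7) gives $\ln\mathbb Ee^{T_i}\lesssim qh^2/L\lesssim b\ell$. By Markov's inequality, every sufficiently large universal constant $\beta$ satisfies
$$\Pr[S_i>\beta b\ \text{ or }\ T_i>\beta b\ell]\le2e^{-\beta b/2}. \tag{10}$$

*Case $N\ge q$.* Here $\ln N+L\lesssim b$. For large $\beta$, the union of the $N$ events in (10) has probability below $1/(q+1)$. On the other hand, $\Pr[|Z|=t]\ge1/(q+1)$, because $t$ is the mode of $|Z|$.

Hence some $Z$ of size $t$ avoids all these events. For this state the large sets contribute exactly $T_i/q\lesssim b\ell/q$. Together with (9), this gives the required bound.

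*Case $\sqrt q\le N<q$.* Here $\ell\asymp L$, and the union bound is too weak. Let $T_i^+\le T_i$ be the part of $T_i$ coming from sets with $z_A\ge p$. Both $S_i$ and $T_i^+$ are nondecreasing in $Z$.

Since $t/N\gtrsim e^{-b}$, we can choose $\beta$ so that the bound in (10) is at most $\min\{1/2,\,t/(100N)\}$. Harris's inequality [11] states that decreasing events are positively correlated under a product measure. It gives
$$\Pr\big[\,|Z|\le2t,\ \ S_i\le\beta b\text{ and }T_i^+\le\beta b\ell\text{ for all }i\,\big]\ge\tfrac12e^{-t/50}.$$
For large $q$, this exceeds the Chernoff bound $e^{-t/8}$ on $\Pr[|Z|<t/2]$. So some state $Z$ satisfies all the displayed conditions.

For $p'\in[p/2,2p]$ and $z\in[0,1]$, we have
$$d(z\|p')\le d(z\|p)+z+O(p),\qquad z\le d(z\|p)+2p .$$
The second inequality follows from the variational formula for divergence. Also $d(z\|p)\le2p$ when $z\le p$. Therefore
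$$d(z\|p')\lesssim d(z\|p)\mathbf 1\{z\ge p\}+p .$$
The large sets thus contribute $O(T_i^+/q+ph)$. Since $ph\asymp bL/q\asymp b\ell/q$, the required bound follows again.

### E. Balanced Labelings: $b>q/L$

If $b\ge qL$, then $r\le1$ and there is nothing to prove. Otherwise put
$$h=\tfrac1{16}\sqrt{bL/q}\in\big(\tfrac1{16},\tfrac L{16}\big),\qquad m=\lceil2e^h\rceil\le3q^{1/16}.$$
Fix a type $\mu$ with denominator $q$ on $m$ symbols, with all probabilities in $[1/(2m),2/m]$. The states are the labelings $\chi$ of type $\mu$, and $Y_\chi=\chi(X)$. Then $H(Y_\chi)\ge\ln(m/2)\ge h$.

Take $w^1,\dots,w^N$ as before. For every state, $F(A)\le P(A)\ln(2m)\lesssim P(A)h$. By (6), the small sets contribute $O(h^2/L)$.

For i.i.d. labels of law $\mu$, (7) gives $\ln\mathbb Ee^{T_i}\lesssim\sqrt q\lesssim b$. The labeling has type exactly $\mu$ with probability at least $(q+1)^{-m}\ge e^{-O(b)}$. Also $\ln N\lesssim b$.

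By Markov's inequality and the union bound, some labeling of type $\mu$ has $T_i\lesssim b$ for all $i$. Its large sets contribute $T_i/q\lesssim b/q\asymp h^2/L$. Now (3) gives $\kappa\gtrsim L/h\asymp r$. ∎

## IV. Proof of the Upper Bound in Theorem 1

**Proposition 1.** *Fix $P$ on at most $q$ letters and $h>0$. There are test channels $U_1,\dots,U_N$ of cost at most $h$ and a number $1\le k\lesssim1+q/N+r$ such that*
$$I(U;Y)\le k\max_iI(U_i;Y)$$
*for every $Y$ and every test channel $U$ of cost at most $h$.*

We first deduce the upper bound. Take $h=\overline C(R)\le H(X)$. In each state, thinning an optimal test channel to cost $h$ leaves a gain of at least $h-R=h\overline\eta$. We can therefore assign each state $s$ to a class $i$ with $I(U_i;Y_s)\ge h\overline\eta/k$.

Time sharing with $X$ raises the cost of $U_i$ to exactly $h$ without lowering any gain. Thin the result by $\lambda=(1-\overline\eta)/(1-\overline\eta/k)$. Throughout its class, cost minus gain is then at most $\lambda h(1-\overline\eta/k)=R$. Hence
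$$C_N(R)\ge\lambda h=\frac R{1-\overline\eta/k},$$
which means $\eta_N\ge\overline\eta/k$.

It remains to prove Proposition 1. Time sharing within batches turns a list of $N'$ test channels into a list of $N$, and increases $k$ by a factor of at most $\lceil N'/N\rceil$. So it suffices to construct, for $N\ge\sqrt q$, a list of $O(N)$ channels with $k\lesssim1+r$. For $N<\sqrt q$, merging the list for $\lceil\sqrt q\rceil$ then gives $k\lesssim q/N$, by (1).

### A. Reduction to Disjoint Sets

A *packing* $\pi$ is a family of pairwise disjoint light sets. Define $c(\pi)$ and $F(\pi)$ by summing over its members, and put
$$\|\pi\|=\max\{1,\,c(\pi)/h\}.$$

Formula (5) extends $F$ to a convex, positively homogeneous function of the indicator vector of $A$. In particular, splitting a set cannot decrease the total of $F$. The function $c$ is monotone, and splitting $A$ into $j$ parts increases its total by at most $P(A)\ln j$.

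**Lemma 3.**

*(a) For each packing $\pi$, there is a test channel of cost at most $h$ whose gain is at least $F(\pi)/\|\pi\|$ for every $Y$.*

*(b) For each $Y$ and each $U$ of cost at most $h$, some packing satisfies $I(U;Y)\lesssim F(\pi)/\|\pi\|$.*

*Proof.* (a) Output the member of $\pi$ containing $X$, or a special symbol if there is none. Since $-(1-a)\ln(1-a)\le a$, the output has entropy at most $c(\pi)$. Its gain is at least $F(\pi)$. Thin it by $1/\|\pi\|$.

(b) We apply randomized rounding with deletions to the weights $w$ of Lemma 2. Select each set $A$ independently with probability $w_A/2$, and delete every letter that lies in two selected sets.

Given that $A$ is selected, each of its letters survives with probability at least $1/2$. Further independent deletions make this probability exactly $1/2$. For the resulting packing, convexity and homogeneity give $\mathbb EF(\pi)\ge F(w)/4$. Monotonicity of $c$ gives $\mathbb E\|\pi\|\le2$. So some outcome has $F(\pi)/\|\pi\|\ge F(w)/8$. ∎

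Write $c_x=c(\{x\})$ and $F_x=F(\{x\})$. Then $\sum_xc_x\le L':=\ln(eq)$.

Consider the channel that reveals $x$ with probability $a_x$ and otherwise outputs an erasure. Its gain is at least $\sum a_xF_x$. If the erasure has probability $\epsilon$, it contributes at most $\epsilon\ln(1/\epsilon)\le1-\epsilon$ to the cost. So the cost is at most $\sum a_xc_x$.

Both lists below contain the two channels of this kind with $a_x=\min\{1,h/L'\}$ and $a_x=\min\{1,h/(qc_x)\}$. For a given $Y$, let $\gamma$ be the largest gain in the list. Then
$$\sum_xF_x\le\gamma\max\{1,L'/h\}, \tag{11}$$
$$\sum_{x:\,c_x\le ah/q}F_x\le a\gamma\qquad\text{for every }a\ge1. \tag{12}$$
By Lemma 3(b), it suffices to show that every packing satisfies
$$F(\pi)\lesssim(1+r)\,\gamma\,\|\pi\|. \tag{13}$$

### B. Short Lists: $b\le q/L$

This construction is a weighted version of the partition constructions used for Turán-type covering designs.

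Put $\bar c_x=\min\{c_x,h\}$. Sort the letters with $c_x>h/q$ into $O(L)$ levels, so that $\bar c_x$ varies by a factor of at most 2 within each level. Cut each level into *pieces* of $\lceil1/\rho\rceil$ letters, with at most one shorter piece. By (2), there are at most $\rho q+O(L)\lesssim rb$ pieces. Arrange them into $O(r)$ *groups* of at most $\lceil b\rceil$ pieces each.

For every union $B$ of pieces from a single group, add to the list the channel that reveals each $x\in B$ with probability
$$a_x=\frac{\bar c_x/c_x}{\max\{1,\ \sum_{x'\in B}\bar c_{x'}/h\}} .$$
Its cost is at most $h$. The list has $O(r2^b)\lesssim\sqrt q\,e^b\lesssim N$ members.

Suppose first that $\pi$ contains a set with $P(A)\ge\rho$. Then $h\|\pi\|\ge\rho\ln(e/\rho)\gtrsim L/r$. Since $F(\pi)\le\sum_xF_x$, (11) gives (13).

Otherwise, let $E$ be the union of the sets in $\pi$. Splitting them into singletons gives
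$$F(\pi)\le\sum_{x\in E}F_x,\qquad \sum_{x\in E}c_x\le c(\pi)+P(E)L\lesssim\frac L\ell\,h\|\pi\|. \tag{14}$$
We bound the sum of $F_x$ over three kinds of letters in $E$.

- Letters with $c_x\le h/q$ contribute at most $\gamma$, by (12).
- For a letter with $c_x>h$, let $B$ be its own piece. This gives $F_x\lesssim\gamma c_x/(\rho h)$.
- Let $E_g$ be the set of remaining letters in group $g$, and let $B$ be the union of the pieces meeting $E_g$. Then $\sum_{x\in B}\bar c_x\lesssim\rho^{-1}\sum_{x\in E_g}c_x$, so
$$\sum_{x\in E_g}F_x\lesssim\gamma\Big(1+\frac1{\rho h}\sum_{x\in E_g}c_x\Big).$$

Summing over the $O(r)$ groups and using (14) and (2), we obtain
$$F(\pi)\lesssim\gamma\Big(r+\frac L{\rho\ell}\|\pi\|\Big)\lesssim r\gamma\|\pi\| .$$

### C. Long Lists: $b>q/L$

Put $a=1+\sqrt{qL/b}\asymp1+r$. Note that $q/b\le a\le L'$. Divide $\mathcal X$ into $M=\lceil4a\rceil$ blocks, each of at most $v=\lceil q/M\rceil\le b/4+1$ letters.

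For a nonempty subset $B$ of a block, define its *length* by
$$\operatorname{len}(B)=|B|\ln\frac{ev}{|B|},\qquad\text{so that}\quad |B|\le\operatorname{len}(B)\le v .$$
Add to the list the channel of Lemma 3(a) for every packing that lies in one block and has total length at most $b/2+1$.

To count these packings, use $\binom vj\le(ev/j)^j$. Within one block, this gives $\sum_Be^{-2\operatorname{len}(B)}\le\sum_{j\ge1}e^{-j}<1$. So each block contributes at most
$$e^{b+2}\prod_B\big(1+e^{-2\operatorname{len}(B)}\big)\le e^{b+3}$$
packings. The list has $O(Me^b)\lesssim N$ members.

If $h\ge L'/a$, then (11) gives (13). So assume that $\theta:=ah/q<L'/q$. Remove from the sets of $\pi$ all letters with $c_x\le\theta$. By (12), this lowers $F(\pi)$ by at most $a\gamma$, and it does not increase $c(\pi)$.

We claim that each remaining nonempty set $A$, of size $j$, satisfies
$$j\ln(eq/j)\le L'c(A)/\theta. \tag{15}$$
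Put $\bar p=P(A)/j$. Since $\bar p$ is at least the smallest letter probability in $A$, we have $\bar p\ln(e/\bar p)>\theta$.

If $\bar p\ge1/q$, monotonicity of $z\ln(e/z)$ gives $j\ln(eq/j)\le qc(A)$, and $q<L'/\theta$. If $\bar p<1/q$, then $\lambda:=\ln(e/\bar p)\ge L'$, and
$$j(L'-\ln j)\le jL'\,\frac{\lambda-\ln j}\lambda=\frac{L'c(A)}{\bar p\lambda}\le\frac{L'c(A)}\theta .$$
This proves (15).

Now split every set along the blocks. By concavity, the parts of $A$ have total length at most $j\ln(evM/j)\lesssim j\ln(eq/j)$. By (15), the total length of all parts is
$$O\big(L'h\|\pi\|/\theta\big)=O\big(qL\|\pi\|/a\big)=O\big(ab\|\pi\|\big).$$

Within each block, gather the parts greedily into packings $\pi_1,\pi_2,\dots$ of length at most $b/2+1$. All but the last in each block have length at least $b/4$. So there are $O(a\|\pi\|)$ of them in total. Moreover, $\sum_ic(\pi_i)\le(1+\ln M)h\|\pi\|$.

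Each $\pi_i$ has its channel in the list. Hence
$$F(\pi)\le a\gamma+\sum_iF(\pi_i)\le a\gamma+\gamma\sum_i\Big(1+\frac{c(\pi_i)}h\Big)\lesssim a\gamma\|\pi\| .$$
This is (13), and the proof of Theorem 1 is complete. ∎

## V. Proof of Corollary 1

By Lemma 1, $C_1=\underline C$. The stated inequality is thus a rearrangement of $\eta_1\ge\overline\eta/\kappa$. Theorem 1 and (1) give $\kappa(q,1)\lesssim q$. The second claim is (4), whose source has binary $\mathcal Y$. ∎

## VI. Proof of Corollary 2

For $N\le\sqrt q$, we have $r\lesssim\sqrt q\le q/N$. In the other two ranges, $b\asymp\ln N$ and $1+q/N\lesssim r$. Moreover, $\ell\asymp L$ in the second range and $\ell\asymp1$ in the third. This gives the table.

If $b\le q/L$, then $r\gtrsim L$ by (2). So for large $q$, a bounded price requires $b>q/L$. In that range, the price has order $1+\sqrt{qL/\ln N}$. ∎

## VII. Conclusion

The lower bound of [2] is the capacity, and the upper bound can overstate its efficiency by a factor of order $|\mathcal X|$, but by no more. Theorem 1 gives the order of the worst-case loss for every intermediate amount of state information. We have not determined the leading constants, even for $N=1$.

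## Appendix: Proof of Lemma 2

Put $\psi(z)=|z|\ln(1+|z|)$. This function is even and convex. It satisfies $\psi(\lambda z)\le\lambda^2\psi(z)$ for $\lambda\ge1$, and $\psi(z)\asymp\varphi(1+z)$ for $z\ge-1$.

The proof rounds a function randomly to a sum of indicators of disjoint sets. Bilu and Linial [12] use a similar device for quadratic forms.

*Step 1.* Let $g\ge0$ satisfy $P(g>0)\le1/2$ and $\mathbb E_Pg\le1$. We construct weights on the light sets with
$$\sum_{A\ni x}w_A\lesssim g(x),\qquad c(w)\lesssim\mathbb E_P\psi(g), \tag{16}$$
such that every distribution $V$ on $\mathcal X$ satisfies
$$\psi(\mathbb E_Vg-\mathbb E_Pg)\lesssim\sum_Aw_AP(A)\,\varphi\Big(\frac{V(A)}{P(A)}\Big). \tag{17}$$

Partition $\{g>0\}$ into the sets
$$D_j=\{x: g(x)>0,\ \ 2^{-j-1}<P(g\ge g(x))\le2^{-j}\},\qquad j\ge1,$$
omitting empty ones, and put $a_j=\max_{D_j}g$. Then $P(D_j)\le2^{-j}$. The decreasing rearrangement of $g$ is at least $a_j$ on $(2^{-j-2},2^{-j-1}]$. Therefore
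$$\sum_j2^{-j}a_j\le4,\qquad \sum_j2^{-j}\psi(a_j)\le4\,\mathbb E_P\psi(g). \tag{18}$$

Let $\xi$ be uniform on $[0,1]$ and put $A_j=\{x\in D_j:g(x)\ge\xi a_j\}$. Then $g=\mathbb E_\xi\sum_ja_j\mathbf 1_{A_j}$. Define
$$w_A=\sum_j\frac{\psi(a_j)}j\,\Pr[A_j=A].$$
For $x\in D_j$, the total weight of the sets containing $x$ is $g(x)\ln(1+a_j)/j$. This is $O(g(x))$, because $a_j\le2^{j+2}$. Also $c(A_j)\lesssim j2^{-j}$. With (18), this proves (16).

For (17), fix $\xi$ and put
$$\Delta_j=|V(A_j)-P(A_j)|,\qquad \omega_j=\Delta_j+2^{-j}a_j+2^{-j/2}.$$
The sets $A_j$ are disjoint, so $\sum_j\omega_j\le9$. Jensen's inequality gives
$$\psi\Big(\sum_ja_j\Delta_j\Big)\le9\sum_ja_j\Delta_j\ln\Big(1+\frac{a_j\Delta_j}{\omega_j}\Big).$$

For $\epsilon\in[0,1]$, the ratio $\ln(1+\epsilon a)/\ln(1+a)$ is nondecreasing in $a$. Indeed, $z\mapsto\ln(1-\epsilon+\epsilon e^z)$ is convex and vanishes at $0$.

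Apply this with $\epsilon=\Delta_j/\omega_j$, comparing $a_j$ with $2^j\omega_j\ge\max\{a_j,2^{j/2}\}$. We obtain
$$\ln\Big(1+\frac{a_j\Delta_j}{\omega_j}\Big)\lesssim\frac{\ln(1+a_j)\,\ln(1+2^j\Delta_j)}j .$$
Since $P(A_j)\le2^{-j}$, it follows that
$$\psi\Big(\sum_ja_j\Delta_j\Big)\lesssim\sum_j\frac{\psi(a_j)}j\,P(A_j)\,\psi\Big(\frac{\Delta_j}{P(A_j)}\Big).$$
Averaging over $\xi$ and using the convexity of $\psi$ proves (17).

*Step 2.* Fix a value $u$ of $U$ and put $\Lambda=P_{X|U=u}/P$. Let $m$ be a median of $\Lambda$ under $P$. Markov's inequality gives $m\le2$. Hence both $g_+=(\Lambda-m)_+$ and $g_-=(m-\Lambda)_+$ satisfy the assumptions of Step 1.

With probability at least $1/2$, we have $|\Lambda-1|\ge|m-1|$. Thus
$$\mathbb E_P\psi(g_\pm)\lesssim\mathbb E_P\psi(\Lambda-1)+\psi(m-1)\lesssim D(P_{X|U=u}\|P).$$
Let $w^u$ be the sum of the weights for $g_+$ and $g_-$. By (16),
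$$\sum_{A\ni x}w^u_A\lesssim\Lambda(x)+2,\qquad c(w^u)\lesssim D(P_{X|U=u}\|P).$$

For any $Y$, we have $P_{Y|U=u}(y)/P_Y(y)=\mathbb E_{V_y}\Lambda$, and
$$\mathbb E_{V_y}\Lambda-1=(\mathbb E_{V_y}-\mathbb E_P)(g_+-g_-).$$
So (17) and (5) give $D(P_{Y|U=u}\|P_Y)\lesssim F(w^u)$.

Finally, average $w^u$ over $u$. The mean of $\Lambda(x)$ is 1 for every $x$. Dividing the averaged weights by a universal constant gives the required fractional packing. ∎
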